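# The Price of the Inner Loop in Fitted Policy Iteration

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study policy iteration in which every policy is evaluated by a loop of regressions. Antos, Szepesvári and Munos bounded its loss by $H^3$ times the regression error, where $H=1/(1-\gamma)$. This is one factor of $H$ more than for methods with a single loop. We ask whether that factor is real and what governs it. It is real: with exact least squares, an exactly invariant function set and a rapidly mixing trajectory on nine states, the algorithm needs $\Theta(H^6/\epsilon^2)$ samples to reach a small loss $\epsilon$. If each fit is mixed into the previous iterate with weight $\alpha$, the worst-case extra factor becomes $\min\{H,\sqrt{H/(1-\alpha)},C/(1-\alpha)\}$, up to logarithms in the last term, where $C$ bounds the transition densities. The main tool is a bound on the increments of a lazy Markov chain that depends on its density and not on its mixing time.**

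## I. Introduction

We consider batch reinforcement learning in a discounted Markovian Decision Problem (MDP) with horizon $H=1/(1-\gamma)$. Antos, Szepesvári and Munos [1] analysed an algorithm with two nested loops. The inner loop evaluates a policy by repeated regression, and the outer loop improves the policy greedily. If every regression has error at most $\epsilon$, their bound on the loss is of order $H^3\epsilon$. Fitted value iteration and Bellman-residual minimization have bounds of order $H^2\epsilon$, and [1] attributes the difference to the nesting.

Does the algorithm actually pay this price? The cubic bound is a product of two tight bounds: evaluation can amplify errors by $H$, and policy iteration can amplify evaluation errors by $H^2$ [2]. This does not make the product tight. If the inner loop converges, its limit has Bellman residual at most $\epsilon$, and the loss is $O(H^2\epsilon)$ [3]. The extra factor can only come from an inner loop that keeps oscillating.

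We show that least squares sustains such an oscillation from sampling noise alone, under all the assumptions of [1]. We then determine what happens when the inner loop is damped, in the manner of a slowly updated target network [4]. The worst-case ratio of loss to regression error has the following order.

| Inner loop | Any MDP | Densities at most $C$ |
|---|---|---|
| As in [1] | $H^3$ | $H^3$ |
| Damped, $\alpha\le 1/2$ | $H^{5/2}$ | $H^2\min\{C,\sqrt H\}$, up to logarithms |
| Averaged | $H^2$ | $H^2$ |

Thus no amount of constant damping removes the price in general, and bounded densities alone do not reduce it. Together they make it logarithmic in $H$. The density bound, which enters earlier analyses as a change-of-measure constant, here changes the exponent of the horizon.

Section II fixes the notation and Section III describes the algorithm. Section IV states and proves the results. Section V discusses the conditions and earlier work, and Section VI concludes.

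## II. Notation

The MDP has a measurable state space $\mathcal X$, a set of $L$ actions and a transition kernel $P$. Rewards lie in $[-1,1]$ and have mean $r$. For a deterministic stationary policy $\pi$, let
$$(P^\pi Q)(x,a)=\int Q(y,\pi(y))\,P(dy|x,a),\qquad T^\pi Q=r+\gamma P^\pi Q.$$
The fixed point of $T^\pi$ is $Q^\pi$. An optimal policy is denoted by $\pi^*$ and its action-value function by $Q^*$. We write $\|\cdot\|$ for the supremum norm and the induced operator norm, and put
$$\operatorname{loss}(\pi)=\|Q^*-Q^\pi\|.$$

As in [1], for a distribution $\nu$ on $\mathcal X$, $C(\nu)$ is the least constant such that $P(\cdot|x,a)\le C(\nu)\nu$ for all $x,a$. Also, $\|f\|_{p,\nu}^p=\frac1L\sum_a\int|f(x,a)|^p\,\nu(dx)$.

We measure regression errors by the seminorm
$$[f]=\sup_{x,a}\int\max_{a'}|f(y,a')|\,P(dy|x,a).$$
It satisfies
$$\|P^\pi f\|\le[f]\le\min\big\{\|f\|,\ (LC(\nu))^{1/p}\|f\|_{p,\nu}\big\},\tag{1}$$
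so our upper bounds cover both uniform and $L^p(\nu)$ errors.

The letters $c,c'$ denote positive absolute constants that may change between occurrences. We set $1/0=\infty$.

## III. Algorithm

The data are $N$ transitions $(X_t,A_t,R_t,X_{t+1})$ of a stationary trajectory generated by a behaviour policy $\pi_b$. Given a set $\mathcal F$ of functions on $\mathcal X$, the component of $\operatorname{Fit}(Q,\pi)$ for action $a$ minimizes
$$\sum_{t:A_t=a}\frac{\big(R_t+\gamma Q(X_{t+1},\pi(X_{t+1}))-f(X_t)\big)^2}{\pi_b(a|X_t)}\tag{2}$$
over $f\in\mathcal F$.

```
FPI(K, M, α, π_0)
for k = 0 to K-1 do
    Q^0 ← 0
    for m = 0 to M-1 do
        Q^{m+1} ← (1-α) Q^m + α Fit(Q^m, π_k)
    end for
    Q_k ← Q^M
    π_{k+1} ← greedy policy for Q_k
end for
return π_K
```
Fig. 1. Fitted policy iteration with step size $\alpha\in(0,1]$.

The algorithm of [1] is the case $\alpha=1$ of Fig. 1. The *averaged* variant also has $\alpha=1$, but takes $Q_k$ to be the mean of $Q^{M-J},\dots,Q^{M-1}$, where $J=\lceil H\rceil$. The regression errors are
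$$\varepsilon_k^m=\operatorname{Fit}(Q^m,\pi_k)-T^{\pi_k}Q^m.$$

## IV. Main Results

The first result treats the errors as arbitrary functions of bounded size, as Lemma 7 of [1] does. Define
$$\Phi(D)=\min\Big\{H,\ \sqrt{\tfrac{H}{1-\alpha}},\ D\Big\}.$$

**Theorem 1.** *Let $H\ge64$, $5\le C\le\infty$ and $D=C/(1-\alpha)$.*

*(a) Suppose that $C(\nu)\le C$ for some $\nu$, and that $[\varepsilon_k^m]\le\epsilon$ for all $k,m$. If $\eta\in(0,1)$ and $K,\alpha M\ge cH\log(H/\eta)$, then*
$$\operatorname{loss}(\pi_K)\le cH^2\,\Phi(D\log^2D\,\log H)\,\epsilon+\eta.$$

*(b) For $0<\epsilon\le H^{-2}$ there are a finite two-action MDP with $C(\nu)\le C$ and a policy $\pi_0$ with the following property. For every sufficiently large $M$, some errors with $\|\varepsilon_k^m\|\le\epsilon$ give*
$$\operatorname{loss}(\pi_K)\ge c'H^2\,\Phi(D)\,\epsilon\qquad\text{for all }K.$$

*(c) For the averaged variant, both statements hold with $\Phi$ replaced by $1$.*

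In the second result the errors are those actually made by least squares.

**Theorem 2.** *There is a transition kernel with nine states and two actions, irreducible and aperiodic under the uniform behaviour policy, with the following properties. Two of its states, $o$ and $u$, have the same transition probabilities. Let*
$$\mathcal F=\{f\in[-H,H]^{\mathcal X}:\ f(o)=f(u)\ \text{ or }\ f(o)=0\},$$
*let $H\ge200$, and consider rewards with $r(o,\cdot)=r(u,\cdot)$.*

*(a) For every $N\ge cH^6$ there are such rewards for which, with probability at least $1/3$, the algorithm of [1] started from the policy "always action 1" has*
$$\operatorname{loss}(\pi_K)\ge c'H^3/\sqrt N\qquad\text{for all }K\text{ and all }M\ge H\log N.$$

*(b) Let $N\ge cH^8$ and $K,M\ge cH\log N$. For any such rewards, with probability at least $0.99$, its loss is at most $cH^3/\sqrt N$. The bound improves to $cH^2\log H/\sqrt N$ for $\alpha=1/2$, and to $cH^2/\sqrt N$ for the averaged variant.*

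Here $T^\pi Q\in\mathcal F^2$ for every policy $\pi$ and every $Q$ with $\|Q\|\le H$. The kernel depends on neither $\gamma$ nor $N$. Hence the invariance error is zero, and the mixing rate, the smoothness constants and both capacity parameters of [1] are bounded by absolute constants. For a small target loss $\epsilon$, the sample complexity on this family is $\Theta(H^6/\epsilon^2)$, and averaging reduces it to $O(H^4/\epsilon^2)$.

The dependence on $C$ in Theorem 1 comes from the following fact about Markov chains.

**Theorem 3.** *Let $P$ be a Markov kernel with $P(x,\cdot)\le C\mu$ for all $x$, where $\mu$ is a probability measure. Let $\beta\in(0,1)$, $S=(1-\beta)I+\beta P$ and $R=401C/(1-\beta)$. Then*
$$\|(I-S)S^m\|\le\frac{256R\lceil\log_2R\rceil^2}{m}\qquad(m\ge1).$$

The chain need not be irreducible or reversible, and $\mu$ need not be invariant. For $\beta=1/2$ the dependence on $C$ is sharp up to the logarithms. Indeed, for the deterministic cycle on $C$ states and $m=C^2$, the eigenvalue $(1+e^{2\pi i/C})/2$ shows that the left side is at least $c'C/m$.

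### A. Bounds on the Increments of a Lazy Chain

In this subsection $P,\mu,S,R$ are as in Theorem 3. We first show that $P$ cannot act on a function almost as a slow rotation.

**Lemma 4.** *If $|\theta|\le1/(100C)$, then every bounded complex function $f$ satisfies*
$$\|e^{i\theta}f-Pf\|\ge\frac{|\theta|}{100C}\|f\|.$$

*Proof:* By conjugation and scaling, take $\theta>0$ and $\|f\|=1$. Suppose that $\|e^{i\theta}f-Pf\|\le\eta:=\theta/(100C)$. Define
$$h(\phi)=\sup_x\operatorname{Re}\big(e^{i\phi}f(x)\big),\qquad d_\phi=h(\phi)-\operatorname{Re}(e^{i\phi}f)\ge0.$$
The function $h$ is $2\pi$-periodic and $1$-Lipschitz, with maximum $1$. Taking the supremum in $\operatorname{Re}(e^{i(\phi+\theta)}f)\le h(\phi)-Pd_\phi+\eta$ gives
$$0\le\inf_xPd_\phi(x)\le e(\phi):=h(\phi)-h(\phi+\theta)+\eta.\tag{3}$$
Thus a step of length $\theta$ raises $h$ by at most $\eta$. From any angle, at most $2\pi/\theta$ steps lead to within $\theta$ of a maximizer. Therefore $h\ge1-\theta-2\pi\eta/\theta>0.9$.

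The mean of $e$ over a period is $\eta$. Call $\phi$ *good* if $e(\phi-\theta)+e(\phi)\le4\eta$. By Markov's inequality, at least half of all angles are good.

Fix a good $\phi$ and let $U_\phi=\{d_\phi<8\eta\}$. Since $Pd_\phi\ge8\eta(1-C\mu(U_\phi))$, inequality (3) gives
$$\mu(U_\phi)\ge1/(2C).\tag{4}$$
We also have $h(\phi\pm\theta)\le h(\phi)+3\eta$. For $x\in U_\phi$, write $e^{i\phi}f(x)=p+iq$. Then $1/2<p\le1$ and
$$p\cos\theta+|q|\sin\theta\le\max_\pm h(\phi\pm\theta)\le p+11\eta.$$
It follows that $|q|\le(11\eta+\theta^2/2)/\sin\theta\le0.12/C$, so $|\arg(e^{i\phi}f(x))|\le0.24/C$.

For a fixed $x$, this holds for a fraction of angles smaller than $0.08/C$. But by (4), the set $\{(\phi,x):\phi\text{ good},\ x\in U_\phi\}$ has normalized product measure at least $1/(4C)$. This contradicts Fubini's theorem. ∎

**Lemma 5.** *If $|z|\ge1$ and $z\ne1$, then $\|(z-S)^{-1}\|\le R/|z-1|$.*

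*Proof:* Write $z-S=\beta(w-P)$, where $w=1+(z-1)/\beta$. Put $s=|w-1|$. The condition $|z|\ge1$ gives $2\operatorname{Re}(w-1)\ge-\beta s^2$, and hence
$$|w|^2\ge1+(1-\beta)s^2>1.\tag{5}$$
Write $w=(1+b)e^{i\theta}$ with $|\theta|\le\pi$. Then $w-P$ is invertible, and $\sigma:=1/\|(w-P)^{-1}\|\ge b$. We must show that $s\le R\sigma$.

If $|\theta|\le1/(100C)$, Lemma 4 gives $|\theta|\le100C(\sigma+b)$. Hence $s\le b+|\theta|\le201C\sigma$.

Otherwise $s\ge|e^{i\theta}-1|\ge1/(200C)$. By (5) and $b\le s$,
$$(1-\beta)s^2\le b(b+2)\le\sigma(s+2).$$
Dividing by $s$ gives $(1-\beta)s\le401C\sigma$. ∎

*Proof of Theorem 3:* Consider the closed curve $\zeta(\theta)=e^{i\theta-|\theta|/(4R)}$, $|\theta|\le\pi$. It satisfies $|\zeta(\theta)-e^{i\theta}|\le|e^{i\theta}-1|/(2R)$. By Lemma 5 and a Neumann series,
$$\|(\zeta-S)^{-1}\|\le3R/|\zeta-1|$$
for all $\zeta\ne1$ on or outside the curve.

For $k\ge1$, the function $(1-\zeta)^k\zeta^m(\zeta-S)^{-1}$ is therefore bounded near $1$ in this region, and Cauchy's formula can be taken along the curve. Using $|1-\zeta(\theta)|\le2|\theta|$ and $|\zeta'(\theta)|\le2$, we get
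$$\|(I-S)^kS^m\|\le\frac{6R}{\pi}\int_0^\infty(2\theta)^{k-1}e^{-m\theta/(4R)}\,d\theta\le R\,k!\,(8R/m)^k.\tag{6}$$

For $k=1$ this has one factor of $R$ too many. We remove it by using that $S$ is a contraction. Take $k=\lceil\log_2R\rceil$ and $n=\lfloor m/(16R)\rfloor$. Fix $x$ and a real $f$ with $\|f\|\le1$, and define the polynomial
$$p(j)=\sum_{l<k}\binom jl\big((S-I)^lS^mf\big)(x).$$
We must bound $|p(1)-p(0)|$. Newton's formula reads
$$S^j=\sum_{l<k}\binom jl(S-I)^l+\sum_{l=0}^{j-k}\binom{j-1-l}{k-1}(S-I)^kS^l,$$
and the coefficients in the last sum add up to $\binom jk$. So (6) gives, for integers $0\le j\le n$,
$$|p(j)|\le1+R(8Rj/m)^k\le2.$$

Suppose that $n\ge2k^2$, and let $\Delta=\max_{[0,n]}|p'|$. Then $|p|\le2+\Delta/2$ on $[0,n]$. Markov's inequality for polynomials gives $\Delta\le(2k^2/n)(2+\Delta/2)$, so $\Delta\le8k^2/n$. If instead $n<2k^2$, we use $|p(1)-p(0)|\le2$. In both cases
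$$|p(1)-p(0)|\le16k^2/(n+1)\le256Rk^2/m.\qquad∎$$

### B. Propagation of Errors

The next lemma is essentially due to Munos [3]. We prove it for our seminorm.

**Lemma 6.** *If $B_k=T^{\pi_k}Q_k-Q_k$ satisfies $[B_k]\le b$ for all $k$, then $\operatorname{loss}(\pi_K)\le2H^2b+2H\gamma^K$.*

*Proof:* Write $\pi'=\pi_{k+1}$. Greediness gives $T^{\pi'}Q_k-Q_k\ge B_k$. By (1),
$$Q^{\pi'}-T^{\pi'}Q_k=\sum_{j\ge1}(\gamma P^{\pi'})^j(T^{\pi'}Q_k-Q_k)\ge-Hb.$$
Greediness also gives
$$T^{\pi'}Q_k\ge T^{\pi^*}Q_k=T^{\pi^*}Q^{\pi_k}-\gamma P^{\pi^*}\sum_{j\ge0}(\gamma P^{\pi_k})^jB_k\ge T^{\pi^*}Q^{\pi_k}-Hb.$$
Thus $\operatorname{loss}(\pi_{k+1})\le\gamma\operatorname{loss}(\pi_k)+2Hb$, and the claim follows by induction. ∎

Now fix one inner loop, with policy $\pi$, and omit the index $k$. Put
$$\bar\gamma=1-\alpha/H,\qquad\beta=\alpha\gamma/\bar\gamma\le\alpha,\qquad S=(1-\beta)I+\beta P^\pi,$$
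so that $\bar\gamma S=I-\alpha(I-\gamma P^\pi)$. Let
$$\ell=\sum_{m\ge0}\bar\gamma^m\|(I-S)S^m\|.$$

**Lemma 7.** *Let $[\varepsilon^m]\le\epsilon$, and allow any $Q^0$ with $\|Q^0\|\le H$. Then*
$$[T^\pi Q^M-Q^M]\le(3+\ell)\epsilon+2H\bar\gamma^M.$$
*The output $\bar Q$ of the averaged variant satisfies $[T^\pi\bar Q-\bar Q]\le3\epsilon+4\gamma^{M-J}$.*

*Proof:* Let $E^0=0$ and $E^{m+1}=(1-\alpha)E^m+\alpha\varepsilon^m$, so that $[E^m]\le\epsilon$. The functions $\tilde Q^m=Q^m-E^m$ obey the same recursion as $Q^m$, with errors $e^m=\gamma P^\pi E^m$. By (1), $\|e^m\|\le\epsilon$.

Their residuals $\tilde B^m=T^\pi\tilde Q^m-\tilde Q^m$ satisfy $\|\tilde B^0\|\le2H$ and
$$\tilde B^{m+1}=\bar\gamma S\tilde B^m-(I-\bar\gamma S)e^m.$$
Since $I-\bar\gamma S=(1-\bar\gamma)I+\bar\gamma(I-S)$, we obtain $\|\tilde B^M\|\le2H\bar\gamma^M+(1+\ell)\epsilon$. The residual of $Q^M$ is $\tilde B^M+e^M-E^M$, which proves the first claim.

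For $\alpha=1$ we have $[Q^m-Q^\pi]\le H\epsilon+2H\gamma^m$. Since $T^\pi$ is affine,
$$T^\pi\bar Q-\bar Q=\frac{Q^M-Q^{M-J}}J-\frac1J\sum_{m=M-J}^{M-1}\varepsilon^m.$$
The second claim follows because $J\ge H$. ∎

### C. A Trap for Policy Iteration

Both lower bounds use a three-state device that turns a residual of order $\delta$ into a permanent loss of order $H^2\delta$. A *trap* has states $x,y,y'$ and the following actions.

- At $x$, *exit* leaves the trap. *Play* earns $H\delta/8$ and moves to $y$ or $y'$ with equal probability.
- At $y$ and $y'$, *return* earns $0$ and moves to $x$. *Wait* earns $-\delta$ and stays in place.

Call a policy *stalled* if it exits at $x$, the exit has action value $0$ under it, and it returns at one of $y,y'$ and waits at the other.

**Lemma 8.** *Let $H\ge64$ and let $\pi$ be stalled. Then $\operatorname{loss}(\pi)\ge H^2\delta/20$. Suppose also that*

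*(i) $|Q-Q^\pi|\le H\delta/8$ on the six state-action pairs of the trap, and*

*(ii) $Q$ strictly prefers waiting at the state where $\pi$ returns.*

*Then the greedy policy for $Q$ exits at $x$ and exchanges the roles of $y$ and $y'$.*

*Proof:* Returning has action value $0$ under $\pi$. Under the policy that always plays and returns, it has action value $\gamma H\delta/(8(1-\gamma^2))\ge H^2\delta/20$.

At the state where $\pi$ waits, waiting has action value $-H\delta$. Hence $Q^\pi(x,\text{play})=H\delta/8-\gamma H\delta/2<-H\delta/4$. By (i), the greedy policy returns at that state and exits at $x$. By (ii), it waits at the other state. ∎

Playing is profitable, but the algorithm does not discover this, because one of its two destinations is always spoiled.

### D. Proofs of the Main Results

*Proof of Theorem 1:* **Upper bounds.** By Lemmas 6 and 7, the upper bound in (c) is immediate, and (a) reduces to three estimates of $\ell$.

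First, $\|I-S\|\le2\alpha$, so $\ell\le2H$.

Second, $S^m$ is a binomial mixture of powers of $P^\pi$. The binomial distribution is unimodal, and its largest atom is at most $c/\sqrt{m\beta(1-\beta)}$. Hence for $m\ge1$,
$$\|(I-S)S^m\|=\beta\|(I-P^\pi)S^m\|\le c\sqrt{\frac{\alpha}{m(1-\alpha)}}.$$
Summing against $\bar\gamma^m\le e^{-\alpha m/H}$ gives $\ell\le c\sqrt{H/(1-\alpha)}$.

Third, the kernel $P^\pi$ is dominated by $C$ times the law of $(X,\pi(X))$ with $X\sim\nu$, so Theorem 3 applies. We use it for $m>1/\alpha$ and use the bound $2\alpha$ for smaller $m$:
$$\ell\le4+cD\log^2D\sum_{m>1/\alpha}\frac{\bar\gamma^m}{m}\le cD\log^2D\,\log H.$$

**Lower bounds.** Let
$$n=\max\Big\{2,\ \big\lfloor\min\{C-3,\sqrt{H(1-\alpha)}\}\big\rfloor\Big\}.$$
Take a deterministic cycle $o_0,\dots,o_{n-1}$ with zero rewards, on which the two actions coincide. Add a trap whose exit leads to $o_0$ with reward $0$. For uniform $\nu$ we have $C(\nu)\le n+3\le C$. Put
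$$\omega=e^{2\pi i/n},\quad s=|1-\omega|,\quad\lambda=1-\alpha+\alpha\gamma\omega,\quad\Lambda=\frac{\alpha\epsilon}{1-|\lambda|},\quad\delta=\frac{\Lambda s}2.$$
Note that $4/n\le s\le2\pi/n$. Since $\delta\le\Lambda\le H\epsilon$, all rewards lie in $[-1,1]$.

Let $\pi$ be stalled, say returning at $y$. The pairs
$$(y,\text{wait}),\ (y,\text{return}),\ (x,\text{exit}),\ (o_0,\cdot),\ (o_1,\cdot),\dots$$
form a set closed under $P^\pi$. Let $f$ take the values $1,\omega,\omega^2,\dots$ along this list. Then $P^\pi f=\omega f$ on the set.

Choose $\varepsilon^m=\epsilon\operatorname{Re}(z_mf)$ on the set and $\varepsilon^m=0$ elsewhere, where $|z_m|=1$. Let $W^m$ be the difference between $Q^m$ and the error-free iterate. On the set,
$$W^m=\operatorname{Re}(b_mf),\qquad b_0=0,\quad b_{m+1}=\lambda b_m+\alpha\epsilon z_m.$$
Thus $|W^m|\le\Lambda$ there, and by induction everywhere. Choose the phases $z_m$ so that $b_M(1-\omega)=\Lambda s(1-|\lambda|^M)$.

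The error-free iterates converge to $Q^\pi$. Therefore, as $M\to\infty$,
$$Q^M(y,\text{wait})-Q^M(y,\text{return})\to-\delta+\Lambda s=\delta>0.$$
Moreover, $Hs\ge4\sqrt H\ge32$, so $\Lambda\le H\delta/16$. Both conditions of Lemma 8 hold for large $M$. Starting from a stalled $\pi_0$, every $\pi_k$ is stalled.

It remains to estimate $\delta$. We have $|1-\alpha+\alpha\omega|^2=1-\alpha(1-\alpha)s^2$, so $1-|\lambda|\le\alpha/H+\alpha(1-\alpha)s^2$. Hence
$$\delta\ge\frac\epsilon4\min\Big\{Hs,\frac1{(1-\alpha)s}\Big\}\ge c'\epsilon\min\Big\{\frac Hn,\frac n{1-\alpha}\Big\}.$$
If $H(1-\alpha)<4$, then $n=2$ and the last minimum is $H/2$. Otherwise it is $n/(1-\alpha)\ge c'\Phi(D)$. This proves (b).

For the averaged variant, take $n=2$ and $\delta=\epsilon/2$. Use the constant error $\epsilon$ on the action *wait* at the returning state, and no error elsewhere. This error does not propagate, since the policy does not take that action there. Lemma 8 again applies for large $M$. ∎

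*Proof of Theorem 2:* **The MDP.** The states are $o,o',u$ and those of two traps, numbered $0$ and $1$. The first three behave as follows.

| State | Action 1 | Action 2 |
|---|---|---|
| $o$ | to $o'$, reward $\gamma/4$ | to $o'$, reward $-1$ |
| $u$ | to $o'$, reward $\gamma/4\pm1/2$ | to $o'$, reward $-1$ |
| $o'$ | to $o$, reward $-1/4$ | to a uniform state, reward $-1$ |

The signs at $u$ are independent fair coins. Trap $0$ exits to $o$ with reward $0$. Trap $1$ exits to $o'$ with reward $\gamma/4$. In both traps, action 1 means *exit* at $x$, *return* at $y$ and *wait* at $y'$.

The behaviour chain is irreducible and aperiodic. Let $\nu$ be its stationary law. Under a policy that takes action 1 at $o,o',u$, both exits have action value $0$. In particular, $\pi_0$ is stalled in both traps.

**The sample.** Let $n_o,n_u$ count the uses of action 1 at $o,u$, and put $w=n_u/(n_o+n_u)$. Let $\xi$ be the mean of the reward noise observed at $u$.

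We have $\nu(u)=\nu(o')/18$ and $\nu(o)+\nu(u)\le\nu(o')$, so $w$ tends to a constant of at least $1/18$. The coins are independent of the states and actions. Hence $Z=\sqrt N\,w\xi/\sigma$ is asymptotically standard normal for some absolute constant $\sigma>0$.

Consider the event on which

- every state-action pair is visited and $w\ge1/20$;
- the empirical transition probabilities of each *play* are within $1/100$ of $1/2$;
- $0.2\le Z\le2$.

It does not depend on $\gamma$, and its probability tends to a limit above $0.39$. We work on this event. Set
$$\delta=\frac{\sigma}{10(1-\gamma^2)\sqrt N},\qquad\Lambda=\frac{w\xi}{1-\gamma^2}=10Z\delta.$$
Then $2\delta\le\Lambda\le H\delta/10$. The condition $N\ge cH^6$ ensures that $H^2\delta\le1$.

**The inner loop.** Suppose the current policy takes action 1 at $o,o',u$. Minimizing (2) reproduces every empirical target except those of $(o,1)$ and $(u,1)$. These two have the form $t$ and $t+\xi$.

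Up to a common factor, imposing $f(o)=f(u)$ costs $n_ow\xi^2$, and imposing $f(o)=0$ costs $n_ot^2$. So the fitted value at $o$ is
$$g(t)=\begin{cases}0,&t^2<w\xi^2,\\ t+w\xi,&t^2>w\xi^2.\end{cases}$$
Write $s_m=Q^m(o,1)$. Since $Q^m(o',1)=-1/4+\gamma s_{m-1}$ for $m\ge1$,
$$s_0=0,\qquad s_1=g(\gamma/4),\qquad s_{m+2}=g(\gamma^2s_m).$$
All even terms are zero. We also have $\gamma/4\ge\Lambda$ and $\gamma^2\Lambda>\sqrt w\,\xi$. The odd terms therefore follow $s\mapsto\gamma^2s+w\xi$, and satisfy $\Lambda\le s_m\le\Lambda+\gamma^{m-1}$. The inner loop thus oscillates forever, with an amplitude of order $H$ times the sampling noise.

**The outer loop.** Let $M\ge H\log N$, so that $\gamma^M\le1/N$. Choose the trap $j\in\{0,1\}$ for which $M-j$ is even, and suppose that the policy is stalled there. At its returning state,
$$Q^M(\cdot,\text{return})=\gamma^{2+j}s_{M-2-j}=0,\qquad Q^M(\cdot,\text{wait})=-\delta+\gamma^{3+j}s_{M-3-j}>0.$$
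This is condition (ii) of Lemma 8.

On this trap, $Q^M$ differs from $Q^\pi$ only through the terms $s_m$, the empirical law of *play*, and truncation after $M$ steps. So
$$|Q^M-Q^\pi|\le\Lambda+H\delta/100+c/N\le H\delta/8,$$
which is condition (i).

Finally, whatever the policy does in the other trap, $H^2\delta\le1$ implies that every value $Q^{M-1}(\cdot,\pi(\cdot))$ is at most $1/2$. At $o,o',u$, action 2 therefore has estimated value at most $-1/2$, while action 1 has estimated value at least $-1/4$. The next policy keeps action 1 at these states.

By induction, every $\pi_k$ is stalled in trap $j$. Its loss is at least $H^2\delta/20\ge\sigma H^3/(400\sqrt N)$. This proves (a).

**The upper bounds.** With probability at least $0.99$, every pair is visited at least $c'N$ times, and all empirical mean rewards and transition probabilities are within $c/\sqrt N$ of their true values. The true backup lies in $\mathcal F^2$, so in the empirical norm the fit is no farther from the empirical targets than the true backup is. By the triangle inequality,
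$$\|\varepsilon_k^m\|\le c\,(1+\max Q^m-\min Q^m)/\sqrt N.\tag{7}$$

All iterates are bounded by $H$, so the right side is at most $cH/\sqrt N$. Since $N\ge cH^8$, Theorem 1 gives $\operatorname{loss}(\pi_k)\le1$ for $k\ge K/2$. Contraction of the inner loop gives $\|Q^m-Q^{\pi_k}\|\le1$ for $m\ge M/2$.

Next, $\max Q^*-\min Q^*\le c$. To see this, let $\tau$ be the time at which the behaviour chain started at $x$ reaches $x'$. The optimal values satisfy $V^*(x)\ge V^*(x')-2\mathbb E\tau$, and $\mathbb E\tau$ is bounded by an absolute constant.

So (7) gives $\|\varepsilon_k^m\|\le c/\sqrt N$ for $k\ge K/2$ and $m\ge M/2$. Lemma 7 permits any starting function bounded by $H$. We can therefore apply the upper bounds of Theorem 1 to the second halves of the loops, with $C=9$ and $\eta=1/N$. This proves (b). ∎

## V. Discussion

### A. Smoothness Conditions

The analysis in [1] can use $C(\nu)$ or the weaker constants $C_2(\rho,\nu)$, $C_3(\rho,\nu)$, $K(\rho)$ and $K_\gamma(\rho)$, which control future state distributions. The weaker constants cannot replace $C(\nu)$ in Theorem 1. In the cycle example, take $\rho=\nu$ uniform. The cycle preserves its own uniform measure and the trap holds only three atoms, so every future state distribution is at most $4\nu$. All four constants are then at most $4$, while the damped algorithm can still lose order $H^{5/2}\epsilon$.

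The set $\mathcal F$ of Theorem 2 chooses between two linear models, so it is not convex. Convexity alone does not prevent cubic amplification of approximation error. Let $0<\Lambda\le1/H$ and modify that example as follows. At $o,o',u$, make action 2 a copy of action 1, remove the noise, and replace $1/4$ by $\Lambda$, also in the exit reward. Fit the exact backups with uniform weights over the convex subset of $[-H,H]^{\mathcal X}$ given by
$$0\le f(o)\le\Lambda,\qquad-\Lambda\le f(o')\le0,\qquad f(u)=(1-16/H)f(o).$$
The invariance error is at most $16\Lambda/H$. The fit at $o$ is $\min\{\Lambda,\kappa t\}$ with $\kappa\ge1+4/H\ge\gamma^{-2}$, so $s_m$ alternates between $0$ and $\Lambda$. With $\delta=\Lambda/2$ and large $M$, Lemma 8 gives a loss of at least $H^3/640$ times the invariance error. The weights in this variant are not the stationary law of a behaviour policy.

### B. Related Work

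The closest work is [1], whose cubic bound we show to be of the right order. Other analyses of approximate policy iteration charge one error per policy. This is either an evaluation error or a Bellman residual [2], [3], [5], [6], or the error of a whole multi-step backup [7]. The tight examples of [2] and [8] belong to that model and use long chains with prescribed errors. We know of no earlier lower bound for errors charged to each inner regression. Linear dependence on $H$ is possible if the outer loop is changed, by using non-stationary policies [8] or regularization [9]. We have kept the greedy step unchanged.

It is classical that fitted value iteration can fail to converge [10]. Damping is Schweitzer's aperiodicity transformation [11]. The $m^{-1/2}$ estimate used above is also classical, and [12] gives versions for inexact nonexpansive iterations. Anchoring yields $O(1/m)$ residuals for exact value iteration [13], [14]. Averaging of iterates is standard and appears in fitted methods in [15]. The identity used for it in Lemma 7 is the usual telescoping sum.

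Lemma 4 is modelled on the polygon argument of Dmitriev and Dynkin [16], who located the eigenvalues near $1$ of an $n\times n$ stochastic matrix. Our version treats approximate eigenfunctions and replaces $n$ by a density bound. Lemma 5 is Ritt's resolvent condition, whose connection with $O(1/m)$ increments is due to Nagy and Zemánek [17] and Lyubich [18]. The use of Markov's inequality on an integer grid follows Ehlich and Zeller [19]. To our knowledge, the new feature of Theorem 3 is its constant, which is nearly linear in $C$ and independent of any spectral gap.

## VI. Conclusions

The extra factor of the horizon in value-iteration based fitted policy iteration is a property of the algorithm. It is caused by oscillation of the inner loop, which sampling noise can sustain. Averaging removes it. Damping reduces it to $\sqrt H$ in general, and to a logarithm under a fixed density bound.

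Two questions remain. The first is whether the logarithms in Theorem 1 can be removed, which would follow if $\sum_m\|(I-S)S^m\|=O(C/(1-\beta))$ in the setting of Theorem 3. The second is whether Theorem 2(a) can hold for a convex, exactly invariant function set.
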